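# Combining extreme $L^p$-quantiles for tail index estimation: more levels or more orders?

Claude

*Autonomous unpublished manuscript*

**Abstract** A conditional tail index $\gamma>0$ can be estimated by comparing quantiles at several levels, or by comparing $L^p$-quantiles of several orders $p$. We determine how much asymptotic efficiency the best smooth combination of $J$ such kernel statistics loses against the Hill estimator, when bias is negligible and all orders are below $1+1/(2\gamma)$. With $J$ orders at one threshold, the smallest loss is equivalent to $C(\gamma)J^{-1-1/\gamma}(\log J)^{-2}$ as $J\to\infty$. We find the constant and all asymptotically optimal choices of orders. With $J$ levels of a single order $p$, the smallest loss is of exact order $J^{-2p}$. For large $J$, orders therefore beat quantile levels exactly when $\gamma\le1$, and expectile levels exactly when $\gamma\le1/3$. Varying both makes the loss smaller than any power of $1/J$.

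## 1 Introduction

For $p\ge1$, the $L^p$-quantile of level $\alpha\in(0,1)$ of a random variable $Y$ is defined in [3] as
$$q^{(p)}(\alpha)=\arg\min_{t\in\mathbb R}\mathbb E\big[\rho^{(p)}_\alpha(Y-t)-\rho^{(p)}_\alpha(Y)\big],\qquad \rho_\alpha^{(p)}(y)=|\alpha-\mathbb 1_{\{y\le0\}}|\,|y|^p .$$
We call $p$ its *order*. Orders 1 and 2 give quantiles and expectiles. When $Y$ is heavy-tailed, these risk measures are extrapolated to extreme levels by means of the tail index $\gamma$, and the error made on $\gamma$ dominates the final error [5, 10].

Girard, Stupfler and Usseglio-Carleve [10] compare two estimators of $\gamma$ in the presence of a covariate. The first, taken from [4], uses nine levels of the order 1. The second uses two orders, 1 and $p$, at a single threshold. One may then ask how much information about $\gamma$ is carried by $J$ such statistics, and whether it is better to spend them on levels or on orders.

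We measure the loss of asymptotic efficiency against the Hill estimator computed from the same exceedances. Throughout, bias is assumed negligible, orders lie in the finite variance range $p<1+1/(2\gamma)$, and the sample size tends to infinity before $J$ does. The smallest losses are as follows.

| What varies | Smallest loss | Result |
|---|---|---|
| the order, at one threshold | $\sim C(\gamma)J^{-1-1/\gamma}(\log J)^{-2}$ | Theorem 2, Corollary 1 |
| the level, for one order $p$ | $\asymp J^{-2p}$ | Theorem 3 |
| both | $\le\exp(-cJ^{1/5})$ for large $J$ | Theorem 4 |

The main result is Theorem 2. It applies to arbitrary sets of orders, and shows that the loss asymptotically depends on the set only through one explicit sum.

The estimators of [9, 10, 20] compare two orders at a time, and we know of no efficiency result for more. Optimal quantile levels, the case $p=1$ of Theorem 3, are classical [8, 18]. The reduction of efficiency to a projection of the score is the usual one for the generalized method of moments [2, 13]. Here it requires approximating $\log z$ by powers of $z-1$ under a Pareto weight. This difficulty is absent for power mean estimators [17], which use powers of $z$ itself.

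After a change of variables, our weight is comparable to $e^{-|u|}$, the critical case of weighted polynomial approximation [15]. The closest work there is [1], which uses analytic functions on a strip to obtain sharp logarithmic bounds over a Sobolev-type class. We need an exact equivalent for one analytic function, with arbitrary real exponents. Our use of Blaschke products follows the classical treatment of the Müntz–Szász theorem [16].

Section 2 defines the estimators, Section 3 states the results and Section 4 gives two examples. All proofs are in the Appendix.

## 2 $L^p$-quantile designs

Let $(\mathbf X_i,Y_i)$, $1\le i\le n$, be independent copies of $(\mathbf X,Y)\in\mathbb R^d\times[0,\infty)$, where $\mathbf X$ has density $g$. Write $\bar F^{(1)}(\cdot|\mathbf x)$ and $q^{(1)}(\cdot|\mathbf x)$ for the conditional survival and quantile functions. We fix $\mathbf x$, denote the conditional tail index by $\gamma=\gamma(\mathbf x)>0$, and set
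$$s=1/\gamma,\qquad\lambda=1+s,\qquad g_p(\gamma)=\gamma/B(p,1/\gamma-p+1),$$
where $B$ is the Beta function. With $K_i=K((\mathbf x-\mathbf X_i)/h_n)$, the kernel estimators of [10], based on a representation from [14], are
$$\hat{\bar F}^{(p)}_n(y|\mathbf x)=\frac{\sum_iK_i|Y_i-y|^{p-1}\mathbb 1_{\{Y_i>y\}}}{\sum_iK_i|Y_i-y|^{p-1}},\qquad \hat q_n^{(p)}(\alpha|\mathbf x)=\inf\{y:\hat{\bar F}^{(p)}_n(y|\mathbf x)\le1-\alpha\}.$$

An order is *admissible* if $1\le p<1+s/2$. A *design* of size $J\ge2$ is a set $D$ of distinct pairs $(p_j,t_j)$, $0\le j<J$, with $p_j$ admissible, $t_j\ge1$ and $(p_0,t_0)=(1,1)$. Let $Z$ be a Pareto variable, with $\mathbb P(Z>z)=z^{-s}$ for $z\ge1$. Put
$$\psi_{p,t}(z)=(z/t-1)^{p-1}\mathbb 1_{\{z>t\}},\qquad\psi_j=\psi_{p_j,t_j},\qquad r_j(\gamma)=\mathbb E\psi_j(Z)=t_j^{-1/\gamma}/g_{p_j}(\gamma).$$

Let $\alpha_n\to1$, $y_n=q^{(1)}(\alpha_n|\mathbf x)$ and $\sigma_n^{-2}=nh_n^d(1-\alpha_n)$. The design examines the order $p_j$ at the threshold $t_jy_n$, through either of the statistics
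$$R_{n,j}=\frac{\hat{\bar F}_n^{(p_j)}(t_j\hat y_n|\mathbf x)}{\hat{\bar F}_n^{(1)}(\hat y_n|\mathbf x)},\qquad Q_{n,j}=\frac{\hat q_n^{(p_j)}(1-\tau_j(1-\alpha_n)|\mathbf x)}{\hat q_n^{(1)}(\alpha_n|\mathbf x)},\qquad1\le j<J .$$
Here $\hat y_n=y_n(1+O_{\mathbb P}(\sigma_n))$, for instance $\hat y_n=\hat q_n^{(1)}(\alpha_n|\mathbf x)$. Levels and thresholds correspond through $\tau_j=r_j(\gamma)$.

Under a tail index $\gamma'$, with the $t_j$ and $\tau_j$ held fixed, the vectors $\mathbf R_n$ and $\mathbf Q_n$ would estimate $\mathbf r(\gamma')=(r_j(\gamma'))_{1\le j<J}$ and $\mathbf q(\gamma')=((\tau_jg_{p_j}(\gamma'))^{-\gamma'})_{1\le j<J}$. A *smooth estimator* based on $\mathbf R_n$ is a statistic $H(\mathbf R_n)$, where $H$ is differentiable at $\mathbf r(\gamma)$ and $H(\mathbf r(\gamma'))=\gamma'$ for all $\gamma'$ near $\gamma$. For $\mathbf Q_n$, replace $\mathbf r$ by $\mathbf q$.

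Both estimators considered in [10] are of this kind. Their estimator (11) has $p_j=1$ and $\tau_j=1/(j+1)$. Their estimator (12), at level $1-(1-\alpha_n)/g_p(\gamma)$, has $D=\{(1,1),(p,1)\}$, with $\hat y_n$ the empirical $L^p$-quantile at that level.

Finally, the *loss* of a design is
$$\Delta(D)=\frac1{\gamma^2}\min_{c_0,\dots,c_{J-1}}\mathbb E\Big[\Big(\log Z-\sum_{j=0}^{J-1}c_j\psi_j(Z)\Big)^2\Big].\tag{1}$$

## 3 Main results

Two assumptions are needed to connect (1) with the data.

$(\mathcal K)$ The kernel $K$ is a bounded density vanishing outside the unit ball, $g$ is continuous and positive at $\mathbf x$, and $h_n\to0$, $\sigma_n\to0$.

$(\mathcal B)$ For every $\varepsilon>0$, uniformly in $\|\mathbf x'-\mathbf x\|\le h_n$,
$$\sup_{z\ge1/2}z^{s-\varepsilon}\Big|\frac{\bar F^{(1)}(y_nz|\mathbf x')}{1-\alpha_n}-z^{-s}\Big|=o(\sigma_n),\qquad\mathbb E[\min(Y/y_n,1)|\mathbf X=\mathbf x']=o(\sigma_n).$$

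Assumption $(\mathcal B)$ says that bias is negligible. In the setting and notation of [10], its first half follows from condition $\mathcal C_2$ and Theorem 2.3.9 of [7], provided $A((1-\alpha_n)^{-1}|\mathbf x)$ and $\omega^{(1)}_{h_n}(y_n/2|\mathbf x)\log y_n$ are $o(\sigma_n)$. Its second half removes the bias due to the denominator of $\hat{\bar F}_n^{(p)}$.

### 3.1 Asymptotic efficiency of a design

Let $\boldsymbol\Sigma(\gamma)$ be the covariance matrix of $(\psi_j(Z))_{1\le j<J}$ and let $\mathbf c=\boldsymbol\Sigma^{-1}\mathbf r'/(\mathbf r'^\top\boldsymbol\Sigma^{-1}\mathbf r')$, a function of $\gamma$.

**Theorem 1** Assume $(\mathcal K)$ and $(\mathcal B)$, and fix a design $D$. For every smooth estimator $\hat\gamma_n$, the variable $\sigma_n^{-1}(\hat\gamma_n-\gamma)$ has a centered Gaussian limit. For $\mathbf R_n$ as well as for $\mathbf Q_n$, the smallest limiting variance is
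$$\frac{\|K\|_2^2\,\gamma^2}{g(\mathbf x)}\times\frac1{1-\Delta(D)}.\tag{2}$$
It is attained by $\bar\gamma_n+\mathbf c(\bar\gamma_n)^\top(\mathbf R_n-\mathbf r(\bar\gamma_n))$, where $\bar\gamma_n=r_1^{-1}(R_{n,1})$.

The first factor in (2) is the asymptotic variance of the kernel Hill estimator with threshold $y_n$ [11]. Thus $1-\Delta(D)$ is an asymptotic relative efficiency.

**Remark 1** It follows that the variance factor in Theorem 3 of [10] is $\Omega_{11}=1/[g_p(\gamma)(1-\Delta(D))]$, with $D=\{(1,1),(p,1)\}$. When it falls below the Hill value 1, the reason is that the $L^p$-quantile has about $g_p(\gamma)$ times as many exceedances as the quantile of the same level.

### 3.2 Several orders at one threshold

For a finite set $P\ni1$ of admissible orders, write $\Delta(P)$ for the loss of $P\times\{1\}$, and define
$$\Lambda(P)=\sum_{p\in P}\sin\Big(\frac{\pi\gamma(2p-1)}{1+\gamma}\Big).$$
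Each term of this sum is positive.

**Theorem 2** Fix $\gamma>0$. Along any sequence of such sets with $\Lambda(P)\to\infty$,
$$\Delta(P)\sim\frac{8\pi^2}{\gamma(1+\gamma)^2}\Big(\frac{1+\gamma}{4\pi\gamma\,\Lambda(P)}\Big)^{1+1/\gamma}\frac1{\log^2(2\Lambda(P))}.\tag{3}$$

No separation between the orders is required. In particular, any $J$ distinct orders in a fixed compact set of admissible orders give the rate $J^{-1-1/\gamma}(\log J)^{-2}$.

Let $\Delta_J^{\rm ord}$ be the infimum of $\Delta(P)$ over sets of size $J$, and put
$$p^*=\max\Big(1,\frac34+\frac1{4\gamma}\Big),\qquad\beta=\begin{cases}1&\text{if }\gamma\le1,\\ \sin(\pi\gamma/(1+\gamma))&\text{if }\gamma>1.\end{cases}$$

**Corollary 1** Fix $\gamma>0$.

(i) Along a sequence of sets, $\Delta(P)\to0$ if and only if $\Lambda(P)\to\infty$.

(ii) As $J\to\infty$, $\Delta_J^{\rm ord}$ is equivalent to the right-hand side of (3) with $\Lambda(P)$ replaced by $\beta J$.

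(iii) Sets $P_J$ of size $J$ satisfy $\Delta(P_J)\sim\Delta_J^{\rm ord}$ if and only if the uniform distribution on $P_J$ converges weakly to the point mass at $p^*$.

Asymptotically optimal orders therefore cluster around a single value.

### 3.3 Several levels

Let $\Delta_J^{(p)}$ be the infimum of $\Delta(D)$ over designs of size $J$ with $p_1=\dots=p_{J-1}=p$.

**Theorem 3** For every $\gamma>0$ and admissible $p$, there are $c,C>0$ such that $cJ^{-2p}\le\Delta_J^{(p)}\le CJ^{-2p}$ for all $J\ge2$.

This agrees with the approximation order of fractional splines on a uniform grid [21]. Here the knots are free and the domain is a weighted half-line. Comparing with Corollary 1(ii) answers the question in the title.

**Corollary 2** Let $p$ be admissible. As $J\to\infty$, the ratio $\Delta_J^{\rm ord}/\Delta_J^{(p)}$ tends to $0$ if $\gamma\le1/(2p-1)$, and to infinity otherwise.

The boundary case is decided by the logarithm in (3). Our last result shows that the polynomial rates disappear when levels and orders vary together, much as in $hp$ finite element methods [12]. Unlike in those methods, the orders can stay in an arbitrarily short interval.

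**Theorem 4** Fix $\gamma>0$ and $1<p_-<p_+<1+s/2$. There is $c>0$ such that, for all large $J$, some design of size at most $J$, with $p_j\in[p_-,p_+]$ for $j\ge1$, has $\Delta(D)\le\exp(-cJ^{1/5})$.

We do not claim that the exponent $1/5$ is optimal.

## 4 Worked examples

Let $V=Z-1$ and let $\Psi$ be the digamma function. For a given $P$, the loss can be computed from
$$\mathbb EV^a=\frac{\Gamma(1+a)\Gamma(s-a)}{\Gamma(s)},\qquad\operatorname{Cov}(V^a,\log Z)=[\Psi(s)-\Psi(s-a)]\,\mathbb EV^a.$$

Take first $\gamma=1/3$, so that $p^*=3/2$. The expectile gives $\Delta(\{1,2\})=1/4$, whereas
$$\Delta(\{1,3/2\})=1-\frac{(9\pi/16)^2(2\log2-7/6)^2}{1/2-9\pi^2/256}\approx0.016.$$
For comparison, the nine-quantile estimator of [4] has a variance factor of about 1.25, so it loses about 0.2.

Take next $\gamma=1$ and let $J$ distinct orders tend to $p^*=1$. The span of the $V^{p-1}$ then tends to the polynomials of degree less than $J$ in the logistic variable $U=\log V$. Expand $\log Z=U/2+\log(2\cosh(U/2))$ in orthonormal polynomials of $U$. The coefficients of degrees 3 and 5 vanish. Those of degrees 1, 2 and 4 have squares
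$$\frac{\pi^2}{12},\qquad\frac{45\,\zeta_R(3)^2}{4\pi^4},\qquad\frac{225\,(\pi^2\zeta_R(3)-7\zeta_R(5))^2}{64\pi^8},$$
where $\zeta_R$ is the Riemann zeta function. Formula (3) becomes $1/(2J^2\log^2(2J))$, and it has the right size already for small $J$.

| $J$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| limiting loss | 0.1775 | 0.0107 | 0.0107 | 0.0028 | 0.0028 |
| formula (3) | 0.0650 | 0.0173 | 0.0072 | 0.0038 | 0.0022 |

## 5 Appendix

### 5.1 Preliminary results

Let $\nu(\psi)=\int_0^\infty\psi(z)sz^{-s-1}dz$, and define
$$T_n(\psi)=\frac{\sum_iK_i\psi(Y_i/y_n)}{n(1-\alpha_n)\mathbb EK_1},\qquad W_n(\psi)=\sigma_n^{-1}(T_n(\psi)-\nu(\psi)).$$

**Lemma 1** Assume $(\mathcal K)$ and $(\mathcal B)$. Then $(W_n(\psi_j))_{0\le j<J}$ has a centered Gaussian limit with covariances $\|K\|_2^2\,\mathbb E[\psi_j(Z)\psi_k(Z)]/g(\mathbf x)$. Moreover, with $r_j=r_j(\gamma)$ and uniformly in $u$ on compact sets,
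$$\frac{\hat{\bar F}_n^{(p_j)}(t_jy_ne^{u\sigma_n}|\mathbf x)}{1-\alpha_n}=r_j+\sigma_n\big(W_n(\psi_j)-sur_j+o_{\mathbb P}(1)\big).\tag{4}$$

*Proof* Let $\psi$ be nondecreasing, left-continuous, zero on $[0,1/2]$ and $O(z^a)$ for some $a<s$. Integrating the first bound in $(\mathcal B)$ against $d\psi$ gives, uniformly in $\mathbf x'$,
$$\mathbb E[\psi(Y/y_n)|\mathbf X=\mathbf x']=(1-\alpha_n)(\nu(\psi)+o(\sigma_n)).\tag{5}$$
This is also uniform over functions sharing a bound $Cz^a$. By admissibility, it applies to the $\psi_{p,t}$, to their pairwise products, and to $\psi_{p,t}^{2+\delta}$ for small $\delta>0$. Since $\mathbb EK_1\sim h_n^dg(\mathbf x)$ and $\mathbb EK_1^2\sim h_n^dg(\mathbf x)\|K\|_2^2$, the means of the $W_n(\psi_j)$ tend to 0 and their covariances have the stated limits. The Lyapunov sum is $O(\sigma_n^\delta)$, which proves the first claim.

Fix $u$ and let $t=t_je^{u\sigma_n}$. By (5), $W_n(\psi_{p_j,t})-W_n(\psi_j)\to0$ in $L^2$. Also $\nu(\psi_{p_j,t})=r_je^{-su\sigma_n}$. Hence $T_n(\psi_{p_j,t})$ equals the right-hand side of (4). As it is monotone in $u$, this expansion is uniform on compact sets.

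The left-hand side of (4) is $T_n(\psi_{p_j,t})$ divided by $\sum_iK_i|Y_i/(ty_n)-1|^{p_j-1}/(n\mathbb EK_1)$. Uniformly in $t$ near $t_j$,
$$\big||z/t-1|^{p_j-1}-1\big|\le C\big(\min(z,1)+z^{p_j-1}\mathbb 1_{\{z>1\}}\big).$$
Assumption $(\mathcal B)$ implies $1-\alpha_n=o(\sigma_n)$. By $(\mathcal B)$, (5) and Markov's inequality, the divisor is thus $\sum_iK_i/(n\mathbb EK_1)+o_{\mathbb P}(\sigma_n)$. This is $1+o_{\mathbb P}(\sigma_n)$, because $(nh_n^d)^{-1/2}=o(\sigma_n)$. □

The next three lemmas are deterministic. Let $H^2$ be the Hardy space of the half-plane $\Re\zeta>0$, with squared norm $\int|F(iu)|^2du$. Evaluation at $x>0$ has squared norm $1/(4\pi x)$ on this space. By the Paley–Wiener theorem [16], the Laplace transform is a multiple of a unitary map from $L^2(0,\infty)$ onto $H^2$.

Put $\kappa=2\pi/\lambda$ and $w(u)=(2\cosh(\pi u/\lambda))^\lambda$. Let $\mathcal H$ be the complex space $L^2(\mathbb R,w(u)du)$, with norm $\|\cdot\|$. For $\phi\in\mathcal H$, $\Re\zeta>0$ and $\rho>0$, define
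$$\mathcal F\phi(\zeta)=\int_{\mathbb R}\phi(u)\zeta^{-1/2-iu}du,\qquad M_\rho\phi(u)=\rho^{iu}\phi(u).$$
The integral converges since $w(u)\asymp e^{\pi|u|}$. The operator $M_\rho$ is unitary, and $\mathcal FM_\rho\phi(\zeta)=\rho^{-1/2}\mathcal F\phi(\zeta/\rho)$.

**Lemma 2** (i) The map $\mathcal F:\mathcal H\to H^2$ is bounded, with a bounded inverse.

(ii) On $\mathcal N_\infty=\mathcal F^{-1}(e^{-\zeta}H^2)$, the functional
$$L_\infty(\phi)=\int_0^{e^{i\theta}\infty}\mathcal F\phi(\zeta)\,\zeta^{(\lambda-1)/2}d\zeta$$
does not depend on $\theta\in(-\pi/2,\pi/2)$, and $\|L_\infty\|^2=\kappa^{1-\lambda}$.

*Proof* (i) Recall that $|\Gamma(1/2+iu)|^2=\pi/\cosh(\pi u)$. By the Mellin–Plancherel theorem, the formulas
$$m(iu)=\int_0^\infty k(y)y^{-1/2-iu}dy,\qquad\phi(u)=\frac1{2\pi}\Gamma(1/2+iu)\,m(iu)$$
define an isomorphism $k\mapsto\phi$ from $L^2(0,\infty)$ onto $\mathcal H$. Mellin inversion of the Gamma function gives $\mathcal F\phi(\zeta)=\int_0^\infty k(y)e^{-\zeta y}dy$, first for $k\in C_c(0,\infty)$ and then by density. The Paley–Wiener theorem concludes.

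(ii) We have $\phi\in\mathcal N_\infty$ exactly when $k$ vanishes on $(0,1)$. The function $m(z)=\int_1^\infty k(y)y^{-1/2-z}dy$ then ranges over all of $H^2$. By Fubini's theorem, $L_\infty(\phi)=\Gamma((\lambda+1)/2)\,m(\lambda/2)$ for every $\theta$. Let
$$S(z)=\lambda^{-z}\,\Gamma(1/2+z)\,\Gamma(1/2+z/\lambda)^{-\lambda}.$$
This function is analytic and zero-free on $\Re z\ge0$, where it tends to $(2\pi)^{(1-\lambda)/2}$ at infinity by Stirling's formula. Hence $Sm$ also ranges over all of $H^2$. Since $w(u)=(2\pi)^\lambda|\Gamma(1/2+iu/\lambda)|^{-2\lambda}$,
$$\|\phi\|^2=(2\pi)^{\lambda-2}\|Sm\|_{H^2}^2,\qquad L_\infty(\phi)=\lambda^{\lambda/2}(Sm)(\lambda/2).$$
Therefore $\|L_\infty\|^2=\lambda^\lambda(2\pi)^{2-\lambda}/(2\pi\lambda)=\kappa^{1-\lambda}$. □

Let $b=(s-1)/4$. For an admissible $p$, put
$$\theta_p=\kappa(p-1-b)=\pi(2p-1)/\lambda-\pi/2\in(-\pi/2,\pi/2).$$
Then $\Lambda(P)=\sum_{p\in P}\cos\theta_p$. With $\rho=2\Lambda(P)$, define
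$$\mathcal N_P=\Big\{\phi\in\mathcal H:\int\phi(u)e^{\theta_pu}du=0\text{ for all }p\in P\Big\},\qquad\Pi_P(\zeta)=\prod_{p\in P}\frac{\rho-e^{-i\theta_p}\zeta}{\rho+e^{i\theta_p}\zeta}.$$

**Lemma 3** We have $\mathcal FM_\rho\mathcal N_P=\Pi_PH^2$. If $\Re\zeta\ge0$ and $|\zeta|\le\rho$, then $|\Pi_P(\zeta)|\le e^{-\Re\zeta/4}$. For every $\zeta\in\mathbb C$, $\Pi_P(\zeta)\to e^{-\zeta}$ as $\rho\to\infty$.

*Proof* The condition $\phi\in\mathcal N_P$ says that $\mathcal FM_\rho\phi$ vanishes at the distinct points $\rho e^{i\theta_p}$, and $\Pi_P$ is the Blaschke product with these zeros. For $\Re\zeta\ge0$ and $|\zeta|\le\rho$, its factors $\Pi_p$ satisfy
$$1-|\Pi_p(\zeta)|^2=\frac{4\rho\cos\theta_p\,\Re\zeta}{|\rho+e^{i\theta_p}\zeta|^2}\ge\frac{\cos\theta_p\,\Re\zeta}{\rho},$$
which gives the bound. Finally $\Pi_p(\zeta)=1-2\zeta\cos\theta_p/(\rho+e^{i\theta_p}\zeta)$. For fixed $\zeta$, it follows that $\log\Pi_p(\zeta)=-2\zeta\rho^{-1}\cos\theta_p\,(1+O(1/\rho))$ uniformly in $p$. Summing over $p$ gives the limit. □

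From now on, let $f(v)=\log(1+v)$ and fix $a_0\in(0,\min(1,s/2))$. Define
$$\tilde f(u)=e^{-b\kappa u}f(e^{\kappa u}),\qquad L(\phi)=\int\tilde f(u)\phi(u)\,du.$$

**Lemma 4** Let $\rho_n=2\Lambda(P_n)\to\infty$. Suppose that $\phi_n\in\mathcal N_{P_n}$ is real-valued and that $M_{\rho_n}\phi_n\to\phi$ weakly in $\mathcal H$. Then $\phi\in\mathcal N_\infty$ and
$$\rho_n^{\lambda/2}\log(\rho_n)\,L(\phi_n)\to-2\Re\big(e^{i\pi b}L_\infty(\phi)\big).$$

*Proof* By Lemmas 2 and 3, $F_n:=\mathcal FM_{\rho_n}\phi_n=\Pi_{P_n}E_n$ with $(E_n)$ bounded in $H^2$. Weak convergence in $H^2$ implies pointwise convergence. Thus $F_n\to\mathcal F\phi$ pointwise, and $\mathcal F\phi=e^{-\zeta}E$ for any weak limit point $E$ of $(E_n)$. So $\phi\in\mathcal N_\infty$.

Let $\theta=\kappa(a_0-b)\in(-\pi/2,\pi/2)$. On the segment from $0$ to $\rho_ne^{i\theta}$, Lemma 3 gives
$$|F_n(\zeta)|\le C|\zeta|^{-1/2}e^{-|\zeta|\cos(\theta)/4}.\tag{6}$$
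By Mellin inversion,
$$f(v)=\frac12\int_{\mathbb R}\frac{v^a}{a\sin\pi a}\,d\tau,\qquad a=a_0+i\tau.$$
Put $\zeta=\rho_ne^{i\kappa(a-b)}=\rho_ne^{i\theta-\kappa\tau}$, so that $\int\phi_n(u)e^{\kappa(a-b)u}du=\zeta^{1/2}F_n(\zeta)$. Because $\phi_n$ is real, the values at $\tau$ and $-\tau$ are conjugate. Fubini's theorem yields
$$L(\phi_n)=\Re\int_0^\infty\frac{\zeta^{1/2}F_n(\zeta)}{a\sin\pi a}\,d\tau.$$
Now $1/\sin\pi a=-2ie^{i\pi a}/(1-e^{2i\pi a})$ and $e^{i\pi a}=e^{i\pi b}(\zeta/\rho_n)^{\lambda/2}$. Changing variables,
$$\rho_n^{\lambda/2}\log(\rho_n)L(\phi_n)=-2\Re\Big(e^{i\pi b}\int_0^{\rho_ne^{i\theta}}\chi_n(\zeta)F_n(\zeta)\zeta^{(\lambda-1)/2}d\zeta\Big),$$
where
$$\chi_n(\zeta)=\frac{i\log\rho_n}{\big(\kappa a_0+i\log(\rho_n/|\zeta|)\big)\big(1-e^{2i\pi a_0}(|\zeta|/\rho_n)^\lambda\big)}.$$
We have $\chi_n\to1$ pointwise. As $0<a_0<1$, we also have $|\chi_n(\zeta)|\le C(1+\log_+|\zeta|)$ on the segment. By (6), dominated convergence applies. □

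### 5.2 Proofs of main results

**Proof of Theorem 1** The functions $\psi_0,\dots,\psi_{J-1}$ are linearly independent on $(1,\infty)$. Indeed, just to the right of the smallest threshold in a nontrivial combination, the term of smallest order at that threshold dominates. Since $\psi_0(Z)=1$, the matrix $\boldsymbol\Sigma$ is invertible.

Apply (4) at $u=\sigma_n^{-1}\log(\hat y_n/y_n)=O_{\mathbb P}(1)$. The terms in $u$ cancel in the ratio, so
$$\sigma_n^{-1}(R_{n,j}-r_j)=W_n(\psi_j)-r_jW_n(\psi_0)+o_{\mathbb P}(1).\tag{7}$$
By Lemma 1, this vector has limiting covariance $\|K\|_2^2\boldsymbol\Sigma/g(\mathbf x)$. The delta method gives asymptotic normality.

Differentiating the Pareto density gives $r_j'(\gamma)=\gamma^{-2}\operatorname{Cov}(\psi_j(Z),\log Z)$, which is positive because $\psi_j$ is nondecreasing and nonconstant for $j\ge1$. As $\operatorname{Var}(\log Z)=\gamma^2$, we get $\mathbf r'^\top\boldsymbol\Sigma^{-1}\mathbf r'=\gamma^{-2}(1-\Delta(D))$. The gradient $\mathbf a$ of $H$ satisfies $\mathbf a^\top\mathbf r'=1$. By the Cauchy–Schwarz inequality,
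$$\mathbf a^\top\boldsymbol\Sigma\mathbf a\ge\gamma^2/(1-\Delta(D)),$$
with equality for $\mathbf a=\mathbf c(\gamma)$. The stated estimator is defined with probability tending to 1, is smooth, and has this gradient.

For $\mathbf Q_n$, invert (4) using the monotonicity of $\hat{\bar F}_n^{(p_j)}$:
$$\log\hat q_n^{(p_j)}(1-\tau_j(1-\alpha_n)|\mathbf x)=\log(t_jy_n)+\sigma_n\big(\gamma W_n(\psi_j)/r_j+o_{\mathbb P}(1)\big).$$
Thus $\sigma_n^{-1}(Q_{n,j}-t_j)$ is the right-hand side of (7) multiplied by $\gamma t_j/r_j$. The $j$th coordinate of $\mathbf q(\gamma')$ is $t_j(r_j(\gamma')/\tau_j)^{\gamma'}$, whose derivative at $\gamma$ is $r_j'(\gamma)$ multiplied by the same factor. The preceding argument therefore gives the same minimum. □

**Proof of Theorem 2** The variable $V$ has density $s(1+v)^{-\lambda}$. Substituting $v=e^{\kappa u}$ in (1) gives
$$\Delta(P)=s^3\kappa\min_{(c_p)}\int\Big(\tilde f(u)-\sum_{p\in P}c_pe^{\theta_pu}\Big)^2\frac{du}{w(u)}=s^3\kappa\,\delta_P^2,$$
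where, by Hilbert space duality,
$$\delta_P=\max\{L(\phi):\phi\in\mathcal N_P\text{ real},\ \|\phi\|=1\}.$$
Let $\rho_n=2\Lambda(P_n)\to\infty$ and $x_n=\rho_n^{\lambda/2}\log(\rho_n)\,\delta_{P_n}$. We show that $x_n\to\sqrt2\|L_\infty\|$.

*Upper bound.* Let $\phi_n$ attain $\delta_{P_n}$. Every subsequence has a further subsequence along which $M_{\rho_n}\phi_n$ converges weakly, say to $\phi$. Put $\eta_n=2\Re(M_{\rho_n}^{-1}\phi)$. Then $\langle\phi_n,\eta_n\rangle\to2\|\phi\|^2$, while $\|\eta_n\|^2\to2\|\phi\|^2$ by the Riemann–Lebesgue lemma. The Cauchy–Schwarz inequality forces $\|\phi\|\le1/\sqrt2$. Lemma 4 now gives $\limsup x_n\le\sqrt2\|L_\infty\|$.

*Lower bound.* Choose $\phi\in\mathcal N_\infty$ with $\|\phi\|=1$ and $-e^{i\pi b}L_\infty(\phi)=\|L_\infty\|$. Write $\mathcal F\phi=e^{-\zeta}E$ and let $\phi_n^\circ=\mathcal F^{-1}(\Pi_{P_n}E)$. Lemma 3 and dominated convergence on the imaginary axis show that $\phi_n^\circ\to\phi$ in $\mathcal H$.

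The space $\mathcal N_{P_n}$ contains $M_{\rho_n}^{-1}\phi_n^\circ$ and is stable under conjugation. It therefore contains the real function $\phi_n=2\Re(M_{\rho_n}^{-1}\phi_n^\circ)$. By the Riemann–Lebesgue lemma, $\|\phi_n\|\to\sqrt2$ and
$$M_{\rho_n}\phi_n=\phi_n^\circ+\rho_n^{2iu}\,\overline{\phi_n^\circ}\to\phi\quad\text{weakly}.$$
Lemma 4 gives $\liminf x_n\ge2\|L_\infty\|/\sqrt2$.

By Lemma 2, we conclude that $\Delta(P_n)\sim2s^3\kappa^{2-\lambda}\rho_n^{-\lambda}/\log^2\rho_n$. This is (3). □

**Proof of Corollary 1** By Theorem 2, for every large enough $M$, the loss is bounded below by a positive constant on sets with $M\le\Lambda(P)\le M+1$. Any set with $\Lambda(P)\le M$ can be enlarged to such a set, and enlargement cannot increase the loss. With Theorem 2, this proves (i).

On $[1,1+s/2]$, the continuous function $\sin(\pi(2p-1)/\lambda)$ has maximum $\beta$, attained only at $p^*$. Thus the supremum of $\Lambda(P)$ over sets of size $J$ is equivalent to $\beta J$. Moreover, $\Lambda(P_J)\sim\beta J$ if and only if the uniform distribution on $P_J$ tends to the point mass at $p^*$. Parts (ii) and (iii) follow from (i) and (3). □

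For the remaining proofs, let $\|\cdot\|_V$ be the $L^2$ norm for the law of $V$, and let $\epsilon=\min(1/2,s/2-a_0)$. By (1), $\gamma\sqrt{\Delta(D)}$ is the distance in this norm from $f$ to the span of the functions $(v-\xi_j)_+^{p_j-1}$. Here the *knots* are $\xi_j=t_j-1$, and $v_+^0=\mathbb 1_{\{v>0\}}$.

**Proof of Theorem 3** Put $G_\xi(v)=(v-\xi)_+^{p-1}/\Gamma(p)$ and $k=\lfloor p\rfloor+1$. Let $\partial^p$ be the Riemann–Liouville derivative on distributions supported in $[0,\infty)$, that is, the inverse of convolution with $G_0$. Then $\partial^pG_\xi$ is the point mass at $\xi$. The kernel of $\partial^p$ is supported in $[0,\infty)$ and equals $v^{-p-1}/\Gamma(-p)$ for $v>0$. Its Fourier multiplier has modulus $|\omega|^p$.

*Upper bound.* Take $\chi\ge0$ in $C_c^\infty(1,4)$ with $\sum_{l\in\mathbb Z}\chi(2^{-l}v)=1$ for $v>0$. Let $f_l=f\,\chi(2^{-l}\cdot)$. The functions $2^{-la_0}f_l(2^l\cdot)$ have derivatives of each order bounded uniformly in $l$. By scaling,
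$$|\partial^pf_l(v)|\le C2^{l(a_0+1)}v^{-p-1}\mathbb 1_{\{v>2^l\}}.$$
Hence $f_{(M)}=\sum_{|l|\le M}f_l$ can be written as $\int\mu(\xi)G_\xi\,d\xi$, where $|\mu(\xi)|\le C\xi^{a_0-p}\mathbb 1_{\{\xi>2^{-M}\}}$ and $C$ does not depend on $M$. Since $f(v)\le Cv^{a_0}$ and $\|G_\xi\|_V\le C\xi^{p-1-s/2}$,
$$\|f-f_{(M)}\|_V+\Big\|\int_{2^{M+1}}^\infty\mu(\xi)G_\xi\,d\xi\Big\|_V\le C2^{-\epsilon M}.$$

For $|l|\le M$, put $n_l\ge k$ equally spaced knots on $I_l=[2^l,2^{l+1}]$, endpoints included, with spacing $\eta_l$. For $\xi\in I_l$, replace $G_\xi(v)$ by its Lagrange interpolant in $\xi$ at $k$ consecutive knots of $I_l$ surrounding $\xi$. The error vanishes for $v\le2^l$ and is bounded by
$$C\eta_l^{p-1}(1+|v-\xi|/\eta_l)^{p-1-k}.$$
This bound is immediate for $|v-\xi|\le2k\eta_l$, and follows from the interpolation remainder otherwise. As $k>p$, it has integral $C\eta_l^p$ in $v$.

By Young's inequality, the resulting error on $\int_{I_l}\mu(\xi)G_\xi\,d\xi$ has $\|\cdot\|_V$ norm at most
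$$C(1+2^l)^{-\lambda/2}\eta_l^p\|\mu\|_{L^2(I_l)}\le Cn_l^{-p}2^{-\epsilon|l|}.$$
Choose $n_l=k+\lceil N/(1+l^2)\rceil$ and $M=\lceil\sqrt N\rceil$. This uses $O(N)$ knots and gives total error $O(N^{-p})$.

*Lower bound.* On $(0,1)$, termwise differentiation gives $\partial^pf(v)=v^{-p}A(v)$, where
$$A(v)=\sum_{m\ge1}\frac{(-1)^{m-1}(m-1)!}{\Gamma(m+1-p)}v^m$$
is not constant. Fix two nondegenerate compact intervals in $(0,1)$ whose images under $A$ are disjoint.

For arbitrary knots and coefficients, let $E=(f-c_0-\sum_{j=1}^{J-1}c_jG_{\xi_j})\mathbb 1_{(0,1)}$. On $(0,1)$ and away from the knots, $\partial^pE=v^{-p}(A(v)-c_0/\Gamma(1-p))$. On at least one of our two intervals, this function has constant sign and modulus at least $c>0$, with $c$ independent of $c_0$.

Cut that interval into $2J$ equal parts. At least $J$ parts have no interior knot. Inside each of these, put a rescaled copy of a fixed nonnegative smooth bump of height 1, and call the sum $\varphi$. Plancherel's theorem and Hölder's inequality give
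$$c'\le|\langle\partial^pE,\varphi\rangle|\le\|E\|_2\,\|\varphi\|_2^{1-p/k}\|\varphi^{(k)}\|_2^{p/k}\le CJ^p\|E\|_2,$$
with $c'>0$ independent of $J$ and of the design. The density of $V$ is bounded below on $(0,1)$, so the result follows. □

**Proof of Theorem 4** We use the following result of de Boor [6]; see also [19, Theorem 4.41]. Let $B_k$ be the B-splines of degree $N-1$ on strictly increasing knots $\xi_k$, supported on $[\xi_k,\xi_{k+N}]$ and normalized to sum to 1. There are linear functionals $\mu_k$ with
$$\mu_k(B_l)=\mathbb 1_{\{k=l\}},\qquad|\mu_k(\varphi)|\le C_0^N\sup_{[\xi_k,\xi_{k+N}]}|\varphi|,$$
where $C_0\ge1$ is an absolute constant. Take $\eta=1/(4eC_0)$, $N$ large and $\xi_k=e^{k\eta/N}$ for $k\in\mathbb Z$.

*Step 1: splines of high degree approximate $f$.* The operator $\varphi\mapsto\sum_k\mu_k(\varphi)B_k$ reproduces polynomials of degree less than $N$ on $(0,\infty)$. Its value at $v$ involves only $[e^{-\eta}v,e^\eta v]$. On that interval, $f$ differs from its Taylor polynomial of degree $N-1$ at $v$ by at most $(e^\eta(e^\eta-1))^N\le(4\eta)^N$. Hence $|f-\sum_k\mu_k(f)B_k|\le e^{-N}$.

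Keep only the terms with $|k|\le AN^2$, where $A$ is an integer. This changes nothing on $[e^{-\eta(AN-1)},e^{\eta AN}]$. Outside that interval, the error is at most $2C_0^N\log(1+2v)$, and contributes at most $CC_0^Ne^{-\epsilon\eta AN}$ in norm. For a large fixed $A$, we obtain
$$\Big\|f-\sum_{|k|\le AN^2}\mu_k(f)B_k\Big\|_V\le Ce^{-N},\qquad\sum_{|k|\le AN^2}|\mu_k(f)|\le CN^3C_0^N.\tag{8}$$

*Step 2: low orders approximate these splines.* Choose $m$ distinct orders in $[p_-,p_+]$ and pair each with every knot $\xi_k$, $|k|\le AN^2+N$. Add the pair $(1,1)$, and let $\mathcal V$ be the span associated with this design.

Fix $|k|\le AN^2$ and let $\ell=\xi_{k+N}-\xi_k$. For complex $a$ in the disc $|a-N/2|<N/2$, define the divided difference
$$S_a(v)=(-1)^N\ell^{N-a}\,[\xi_k,\dots,\xi_{k+N}](v-\cdot)_+^a .$$
Then $S_{N-1}=B_k$, and $S_{p-1}\in\mathcal V$ for each chosen order $p$.

We claim that $|S_a(v)|\le(8e)^N$. The gaps between these knots are at least $\ell/(2N)$. The absolute values of the weights in the divided difference therefore sum to at most $2^N(2N/\ell)^N/N!\le(4e/\ell)^N$. This proves the claim for $v\le\xi_{k+N}+\ell$. For larger $v$, the Hermite–Genocchi formula gives $|S_a(v)|\le|\binom aN|\le4^N$.

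If $\varphi\perp\mathcal V$ and $\|\varphi\|_V=1$, the function $a\mapsto\mathbb E[\varphi(V)S_a(V)]$ is thus analytic in the disc, bounded by $(8e)^N$, and zero at the $m$ points $p-1$. The map $a\mapsto a/(N-a)$ sends the disc onto the right half-plane and fixes $N-1$. It sends these zeros to points $z_1,\dots,z_m\in[(p_--1)/N,1]$. Dividing by the corresponding Blaschke product gives
$$\operatorname{dist}(B_k,\mathcal V)\le(8e)^N\prod_{j=1}^m\frac{N-1-z_j}{N-1+z_j}\le(8e)^N\exp\Big(-\frac{(p_--1)m}{N^2}\Big).$$

Take $m=A'N^3$ with $A'$ a large fixed integer. By (8), $\operatorname{dist}(f,\mathcal V)\le Ce^{-N}$. The design has size $O(N^5)$, which proves the theorem. □

## References

1. Bizeul, P., and Klartag, B. Polynomial approximation in $L^2$ of the double exponential via complex analysis. arXiv:2502.07448, 2025.
2. Carrasco, M., and Florens, J.-P. On the asymptotic efficiency of GMM. *Econometric Theory 30* (2014), 372–406.
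3. Chen, Z. Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statistics & Probability Letters 29* (1996), 107–115.
4. Daouia, A., Gardes, L., Girard, S., and Lekina, A. Kernel estimators of extreme level curves. *TEST 20* (2011), 311–333.
5. Daouia, A., Girard, S., and Stupfler, G. Extreme M-quantiles as risk measures: from $L^1$ to $L^p$ optimization. *Bernoulli 25* (2019), 264–309.
6. de Boor, C. On local linear functionals which vanish at all B-splines but one. In *Theory of Approximation with Applications*. Academic Press, 1976, 120–145.
7. de Haan, L., and Ferreira, A. *Extreme Value Theory: An Introduction*. Springer, 2006.
8. Eubank, R. L. A density-quantile function approach to optimal spacing selection. *Annals of Statistics 9* (1981), 494–500.
9. Girard, S., Stupfler, G., and Usseglio-Carleve, A. An $L^p$-quantile methodology for estimating extreme expectiles. Preprint hal-02311609, 2019.
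10. Girard, S., Stupfler, G., and Usseglio-Carleve, A. Extreme $L^p$-quantile kernel regression. In *Advances in Contemporary Statistics and Econometrics*. Springer, 2021.
11. Goegebeur, Y., Guillou, A., and Schorgen, A. Nonparametric regression estimation of conditional tails: the random covariate case. *Statistics 48* (2014), 732–755.
12. Gui, W., and Babuška, I. The $h$, $p$ and $h$-$p$ versions of the finite element method in 1 dimension, I–III. *Numerische Mathematik 49* (1986), 577–683.
13. Hansen, L. P. Large sample properties of generalized method of moments estimators. *Econometrica 50* (1982), 1029–1054.
14. Jones, M. C. Expectiles and M-quantiles are quantiles. *Statistics & Probability Letters 20* (1994), 149–153.
15. Lubinsky, D. S. A survey of weighted polynomial approximation with exponential weights. *Surveys in Approximation Theory 3* (2007), 1–105.
16. Paley, R. E. A. C., and Wiener, N. *Fourier Transforms in the Complex Domain*. American Mathematical Society, 1934.
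17. Paulauskas, V., and Vaičiulis, M. Several new tail index estimators. arXiv:1501.00811, 2015.
18. Saleh, A. K. M. E., and Ali, M. M. Asymptotic optimum quantiles for the estimation of the parameters of the negative exponential distribution. *Annals of Mathematical Statistics 37* (1966), 143–151.
19. Schumaker, L. L. *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press, 2007.
20. Stupfler, G., and Usseglio-Carleve, A. Composite bias-reduced $L^p$-quantile-based estimators of extreme quantiles and expectiles. *Canadian Journal of Statistics 51* (2023), 704–742.
21. Unser, M., and Blu, T. Fractional splines and wavelets. *SIAM Review 42* (2000), 43–67.
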